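# The number of particles required by sub-sample swapping in tree-shaped tracking models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many particles a filter can save by exchanging conditionally independent parts between its particles. We consider tree-shaped dynamic Bayesian networks, observations drawn from the model, and all filters that swap subtrees between particles sharing the trajectories of their ancestors. Proposals, weights and swapping rules are arbitrary. A filter is called accurate if it samples trajectories with nearly the right law and approximates the predictive density in total variation.

Let $J$ be the largest mutual information, given the observations so far, between the trajectory of one branch and the next state of the object. For every nonsingular Gaussian model with $P$ parts, depth $K$ and horizon $T$, the least number $N$ of particles reaching a fixed small error satisfies $\log N=J+O(\sqrt{J\Lambda}+\Lambda)$, where $\Lambda=O(K\log P+K^2\log 4T)$. The same exponent is exact for models with many independent, identically distributed coordinates per part. Both results follow from bounds valid for arbitrary densities.

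We then drop the requirement on the predictive density and construct a finite-state object whose optimal number of particles is governed by the size of a smallest Kakeya set. The exponent saved by swapping on this object vanishes as the object grows if and only if the arithmetic Kakeya conjecture holds.

**Keywords:** Particle filter, Dynamic Bayesian networks, Swapping, Lower bounds, Mutual information, Kakeya sets

## 1. Introduction

The cost of tracking an articulated object with a particle filter typically grows exponentially with the number of its parts. Dubuisson, Gonzales and Nguyen [1] proposed to reduce it by *swapping*. Two particles that agree on the trajectory of the torso may exchange their left arms, because the arms are independent given this trajectory. A small sample then gives access to very many poses. Their algorithm, Swapping-Based Partitioned Sampling (SBPS), sorts the parts by weight, and they conclude by asking for better swapping criteria.

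This paper bounds what any criterion can achieve. The information that the current state carries about the next one splits into one term per part. Without swapping, the logarithm of the number of particles needed for an accurate density approximation is, to first order, the sum of all these terms. We show that optimal swapping replaces it by the sum *along the heaviest branch*. This holds for Gaussian models and for models with many independent coordinates per part. For other models, the two bounds are expressed through quantiles of information densities. We also show by an example that the problem changes nature when only the law of the sampled trajectory matters: it then contains the arithmetic Kakeya problem.

Section 2 defines the models, the filters and the accuracy criteria, and Section 3 reviews earlier work. Section 4 gives the lower bound and Section 5 a filter that attains it. Section 6 is devoted to examples, including the Kakeya object, and Section 7 concludes. The proofs are collected in Section 8.

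## 2. Theoretical framework: swapping filters

### 2.1. The model

We use the object tracking networks of [1, Definition 4] whose time slices are trees. The $P$ parts are the vertices of a rooted tree. For a part $v$, let $\bar v$ be its parent, $\mathrm{an}(v)$ its set of strict ancestors and $D(v)$ the subtree rooted at $v$. A *branch* $\gamma$ is a path from the root to a leaf, and $K$ is the largest number of parts on a branch.

At frame $t$, part $v$ has a state $x_t^v$ and an observation $y_t^v$. They take values in standard Borel spaces and have the conditional density

$$k_t^v(x_t^v,y_t^v\mid x_{t-1}^v,x_t^{\bar v})=f_t^v(x_t^v\mid x_{t-1}^v,x_t^{\bar v})\,g_t^v(y_t^v\mid x_t^v) \tag{1}$$

with respect to $\sigma$-finite reference measures. Missing arguments are omitted at the root and at $t=1$. Observations run up to frame $T$ and states up to frame $T+1$. Throughout, the observations are drawn from the model. We write $\|\cdot\|$ for the total variation distance, that is, half the $L^1$ distance.

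### 2.2. The filters

A particle is a trajectory $x_{1:t}$ of the whole object. A *swap at $v$* exchanges the trajectories of $D(v)$ between two particles that have the same trajectories on $\mathrm{an}(v)$. For a set $C$ of particles, let

$$\langle C\rangle=\{x_{1:t}:\ \text{for every branch }\gamma,\ \text{some particle of }C\text{ agrees with }x_{1:t}\text{ on }\gamma\}.$$

Swaps create no new branch trajectory, so they never lead outside $\langle C\rangle$. Conversely, each element of $\langle C\rangle$ can be assembled by copies and swaps, correcting the parts one at a time from the root down.

**Definition 1 (Swapping filter).** *A swapping filter with $N$ particles produces, at each frame $t\le T$, a set $C_t$ of at most $N$ particles and a probability measure $\nu_t$ on $\langle C_t\rangle$, such that:*

1. *$C_t$ and $\nu_t$ are functions of $y_{1:t}$ and of a random seed $\omega$ independent of the states and observations;*
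2. *each particle of $C_{t+1}$, truncated at frame $t$, belongs to $\langle C_t\rangle$.*

*A filter without swapping is defined in the same way, with $C_t$ in place of $\langle C_t\rangle$.*

The filter knows the model, and its computations between frames are unrestricted.

In [1], an admissible swap at $v$ only requires agreement on the trajectory of $\bar v$. When every new value is a fresh draw from an atomless law, equal values are almost surely copies of one draw, as noted in [1, Section 5.3]. By induction on the operations performed, each draw remains attached to the same trajectories of its ancestors. The two notions of swap then coincide. Thus, for continuous states, Definition 1 covers Partitioned Sampling, SBPS with any swapping criterion, and Combinatorial Resampling [2].

**Definition 2 (Soundness and accuracy).** *Let $\hat x_{1:t}$ be drawn from $\nu_t$. The filter is $\varepsilon$-sound if, for all $t\le T$,*

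$$\|\mathrm{Law}(\hat x_{1:t},y_{1:t})-\mathrm{Law}(x_{1:t},y_{1:t})\|\le\varepsilon. \tag{2}$$

*It is $\varepsilon$-accurate if, in addition, for all $t\le T$,*

$$\mathbb E\,\Big\|\int p(x_{t+1}\mid x_t)\,\nu_t(dx_{1:t})-p(x_{t+1}\mid y_{1:t})\Big\|\le\varepsilon. \tag{3}$$

*We denote by $N^*(\varepsilon)$ the least number of particles of an $\varepsilon$-accurate swapping filter.*

Condition (2) concerns one trajectory, averaged over the runs of the filter. Condition (3) says that a single run carries out the prediction step correctly.

## 3. Counting particles in high-dimensional state spaces

Earlier work falls into three groups.

The first studies samplers without recombination. Bengtsson, Bickel and Li [3] and Snyder, Bengtsson and Morzfeld [4] quantify the collapse of importance weights. Chatterjee and Diaconis [5] prove that one importance sampling step needs about $e^{\mathrm{KL}}$ samples when the log-weight concentrates. Theirs is the closest sharp result. Golowich et al. [6] give a lower bound, nearly logarithmic in the horizon, for all myopic filters in a language-model setting.

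The second designs samplers that exploit conditional independence. Besides [1, 2], it includes AND/OR importance sampling [7], product-form estimators [8], and filters that carry inner filters [9, 10, 11]. The filter of Section 5 is a recursive member of this family, and we claim no novelty for nesting. These works establish properties such as consistency and variance reduction. To our knowledge, none gives a sample size that is optimal among all sequential swapping rules. Block filters [12] and divide-and-conquer filters [13] also join parts whose ancestors differ, at the price of a bias or of additional weights. They lie outside Definition 1.

The third supplies our tools. The counting and truncation arguments come from the approximation of channel outputs by small codebooks, due to Wyner [14] and Han and Verdú [15]; Cuff [16] also treats nested codebooks. Following a marked trajectory inside a particle system is the device of conditional sequential Monte Carlo [17]. The difficulty here is that each codebook is drawn from the previous one, so that its law is itself an approximation at every frame and every level of the tree.

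## 4. A lower bound for all swapping rules

### 4.1. The information carried by a branch

For random variables $A,B,C$, the information density is

$$\iota(A;B\mid C)=\log\frac{p(B\mid A,C)}{p(B\mid C)}.$$

Its mean is the mutual information $I(A;B\mid C)$. Put

$$\iota_{v,t}=\iota\big(x^v_{1:t};x_{t+1}\mid x^{\mathrm{an}(v)}_{1:t},y_{1:t}\big),\qquad I_{v,t}=\mathbb E\,\iota_{v,t}.$$

**Proposition 1.** *For every frame $t\le T$ and branch $\gamma$, almost surely,*

$$\iota(x^\gamma_{1:t};x_{t+1}\mid y_{1:t})=\sum_{v\in\gamma}\iota_{v,t},\qquad \iota(x_t;x_{t+1}\mid y_{1:t})=\sum_{v}\iota_{v,t}.$$

The two exponents of interest are therefore

$$J=\max_{t\le T}\max_\gamma\sum_{v\in\gamma}I_{v,t},\qquad J_0=\max_{t\le T}\sum_v I_{v,t}.$$

### 4.2. The bound

**Proposition 2.** *Consider a swapping filter with $N$ particles, a branch $\gamma$, a frame $t\le T$ and a number $a>0$.*

*(a) If the filter is $\varepsilon$-accurate, then*

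$$\mathbb P\Big\{\sum_{v\in\gamma}\iota_{v,t}>\log N+a\Big\}\le2\varepsilon+e^{-a}.$$

*(b) If it is $\varepsilon$-sound and $t<T$, then*

$$\mathbb P\big\{\iota(x^\gamma_{1:t};y_{t+1:T}\mid y_{1:t})>\log N+a\big\}\le\varepsilon+e^{-a}.$$

The whole past of the branch enters these bounds. The filter must pay for whatever the other limbs remember about that past.

## 5. Attaining the bound by nested swapping

### 5.1. The nested swapping filter

Fix positive integers $m_{v,t}$, with $m_{v,0}=1$.

**Definition 3 (System).** *A $v$-system $S$ at frame $t$ is a list of $m_{v,t}$ blocks. A block $b$ consists of a trajectory $\xi_b$ of part $v$ and of one $c$-system $S_{b,c}$ for each child $c$ of $v$. A selection of $S$ chooses a block and, recursively, a selection of each system in that block. It is uniform if all these choices are uniform and independent.*

A selection determines a trajectory of $D(v)$. Let $\nu(S)$ be the law of this trajectory under a uniform selection. At frame $0$, all trajectories are empty.

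Given a $v$-system $S$ at frame $t-1$, a new state $u$ of the parent and the observations $y_t$, define recursively

$$Z^v(S,u)=\frac1{m_{v,t-1}}\sum_b\int k_t^v(x,y_t^v\mid\xi_b,u)\prod_c Z^c(S_{b,c},x)\,dx. \tag{4}$$

Here $k_t^v$ uses only the last state of $\xi_b$. The *update of $S$ with input $u$* consists of $m_{v,t}$ independent blocks, each generated in two steps:

1. Draw $(b,x)$ proportionally to the integrand of (4), and append $x$ to $\xi_b$.
2. Independently for each child $c$, update a copy of $S_{b,c}$ with input $x$.

If (4) vanishes, $(b,x)$ is chosen arbitrarily. The *nested swapping filter* updates the root system $S_t$ at each frame and returns $\nu_t=\nu(S_t)$.

This is a swapping filter with

$$N=\max_{t,\gamma}\prod_{v\in\gamma}m_{v,t}$$

particles. Indeed, suppose that $N_c$ selections cover all branch trajectories of a $c$-system. Within a block, these selections can be listed side by side for the different children, with repetitions if needed. Hence $m_{v,t}\max_cN_c$ selections cover a $v$-system. Moreover, every new selection extends an old one.

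**Proposition 3.** *Let $0<\varepsilon<1$ and $\eta=\varepsilon/(3P(4T)^K)$. Let $r_{v,t}\ge0$ satisfy $\mathbb P\{\iota_{v,t}>r_{v,t}\}\le\eta$, and take $m_{v,t}=\lceil2e^{r_{v,t}}/\eta^3\rceil$. Then the nested swapping filter is $\varepsilon$-accurate. Consequently,*

$$\log N^*(\varepsilon)\le\max_{t,\gamma}\sum_{v\in\gamma}r_{v,t}+K\log(3/\eta^3).$$

No mixing assumption is needed.

### 5.2. The exact exponent

Propositions 2 and 3 meet when the information densities concentrate. This gives our main result.

**Proposition 4.**

*(a) Suppose that the states and observations are jointly Gaussian with nonsingular covariance. For $0<\varepsilon\le1/4$, put $\Lambda=K\log(3P/\varepsilon)+K^2\log(4T)$. Then*

$$J-3\sqrt J-4\ \le\ \log N^*(\varepsilon)\ \le\ J+2\sqrt{J\Lambda}+5\Lambda.$$

*(b) Fix any model with $J<\infty$. Take $n$ independent copies of it, and regard the $n$ copies of each part as one part. For $0<\varepsilon<1/2$, the optimal number $N_n^*(\varepsilon)$ of particles for this model satisfies*

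$$\lim_{n\to\infty}\frac1n\log N_n^*(\varepsilon)=J.$$

The constants in (a) do not depend on the dimensions of the parts or on the covariances.

A filter without swapping is a swapping filter for the object viewed as a single part. Proposition 4 therefore applies to such filters with $J_0$ in place of $J$. If the tree has $L$ leaves, then $J\le J_0\le LJ$. To first order in the exponent, swapping can at best take the $L$th root of the number of particles.

### 5.3. Nested swapping in practice

The integrals in (4) may be intractable. They disappear if the particles are propagated before the new image is used. Call a filter *blind* if $C_t$ depends only on $\omega$ and $y_{1:t-1}$. Its measure $\nu_t$ may still depend on $y_t$.

To obtain a blind filter, delay the observations by one frame, which replaces (1) by

$$g_{t-1}^v(y_{t-1}^v\mid x_{t-1}^v)\,f_t^v(x_t^v\mid x_{t-1}^v,x_t^{\bar v}). \tag{5}$$

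Then $Z^v$ no longer depends on $u$. Block $b$ has weight $g_{t-1}^v(y_{t-1}^v\mid\xi_b)\prod_cZ^c(S_{b,c})$, the number $Z^v$ is the average of these weights, and $x$ is drawn from $f_t^v$. The estimate $\nu_t$ is $\nu(S_t)$ reweighted by the likelihood of $y_t$, or left unchanged if the total weight is zero. One frame costs $O(PN)$ transition draws, likelihood evaluations and arithmetic operations.

**Proposition 5.** *Put*

$$\iota^+_{v,t}=\iota\big(x^v_{1:t};(y_t,x_{t+1})\mid x^{\mathrm{an}(v)}_{1:t},y_{1:t-1}\big),\qquad J^+=\max_{t,\gamma}\sum_{v\in\gamma}\mathbb E\,\iota^+_{v,t}.$$

*With $\iota^+$ and $J^+$ in place of $\iota$ and $J$, Proposition 2(a) holds for all blind swapping filters, Proposition 3 holds for the filter just described, and Proposition 4 holds for the least number of particles of an accurate blind swapping filter.*

## 6. Examples

### 6.1. The range of the gain

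If the parts evolve independently with the same law, then $J=(K/P)J_0$. The depth replaces the number of parts in the exponent.

A small depth does not guarantee a gain, however. Let the root states $x_t^0$ be independent standard Gaussians, and attach $d$ scalar arms

$$x_t^j=\lambda_jx_{t-1}^j+x_t^0+\sigma e_t^j,\qquad x_0^j=0.$$

The $\lambda_j\in(0,1)$ are distinct and the $e_t^j$ are independent standard Gaussians. Suppose that the object is occluded for $T=d$ frames, so that the observations are pure noise.

The vector $(x_{d+1}^j-x_{d+1}^0)_j$ is the image of $x^0_{1:d}$ under the invertible matrix $(\lambda_j^{d+1-s})_{j,s}$, plus Gaussian noise of order $\sigma$. Hence $J\ge d\log(1/\sigma)-O(1)$ as $\sigma\to0$. On the other hand, the arms have bounded variances and independent innovations of variance $\sigma^2$, so $J_0\le d\log(1/\sigma)+O(1)$. Each branch has only two scalar parts, yet the optimal number of particles is $\sigma^{-d+o(1)}$, with or without swapping.

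### 6.2. An object whose best particle sets are Kakeya sets

Suppose now that only soundness is required. One might expect Proposition 2(b) to give the optimal exponent. The following object shows that it does not.

Let $G$ be a finite abelian group of order $M\ge2$, whose elements play the role of angles. The object has $2d+1$ parts. Joints $d,d-1,\dots,1$ form a chain rooted at joint $d$. Finger $j$ is a leaf attached to joint $j$, and a rotating tip is attached to joint $1$. Let $\alpha,\beta,h_1,\dots,h_d,w_1,\dots,w_d$ be independent and uniform in $G$, and let $T=d+1$.

- Joint $j$ has state $0$ before frame $j$ and state $h_j$ at frame $j$. Afterwards it copies its parent, the root taking the value $0$.
- Finger $j$ has state $0$ before frame $j$, and state $w_j$ from then on.
- The tip has state $(\alpha,\beta,\theta_t)$, where $\theta_t$ is the state of joint $1$ plus $\alpha+t\beta$. Thus $\theta_t=h_t+\alpha+t\beta$ for $t\le d$.

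The angle $\theta_t$ is observed at each frame $t\le d$, the value $w_j$ at frame $j+1$, and the speed $\beta$ at frame $d+1$. These observations are noiseless, and nothing else is observed.

Let $\kappa_d(G)$ be the least size of a set $A\subseteq G$ that contains a progression $a+b,a+2b,\dots,a+db$ for every difference $b\in G$.

**Proposition 6.** *Let $0\le\varepsilon\le1/4$. For this object, the least number $N_{\rm sw}$ of particles of an $\varepsilon$-sound swapping filter satisfies*

$$\frac{M\,\kappa_d(G)}{4d\,(1+\log_2M)}\ \le\ N_{\rm sw}\ \le\ M\,(\kappa_d(G)+1).$$

*Without swapping, the least number lies between $(1-\varepsilon)M^2$ and $M^2$.*

A branch trajectory reveals either $w_t$ or at most $\beta$ about the future observations. Proposition 2(b) therefore only gives a bound of order $M$, and it misses the factor $\kappa_d(G)$ entirely.

We use two published results. For a prime $p$, a subset of $\mathbb F_p^n$ containing a line in every direction has at least $(p/(2-1/p))^n$ points [18, Theorem 11]. The arithmetic Kakeya conjecture of Katz and Tao is equivalent to

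$$\lim_{d\to\infty}\liminf_{p\to\infty}\frac{\log\kappa_d(\mathbb F_p)}{\log p}=1,$$

by [19, Theorem 1.1 and Conjecture 4(1)].

**Corollary 1.**

*(a) Let $d=p$ be a fixed odd prime and $G=\mathbb F_p^n$. As $n\to\infty$,*

$$\frac1{2-1/p}-o(1)\le\Big(\frac{N_{\rm sw}}{M^2}\Big)^{1/n}\le\frac{1+1/p}2+o(1).$$

*(b) For $G=\mathbb F_p$, let $s_d=\limsup_{p\to\infty}\log_p(p^2/N_{\rm sw})$ be the exponent saved by swapping. Then $s_d\to0$ as $d\to\infty$ if and only if the arithmetic Kakeya conjecture holds.*

In case (a) with $p$ large, optimal swapping saves about a factor $2$ per coordinate, whereas the information bound would allow a factor $p$.

## 7. Conclusion

For tree-shaped Gaussian models and models with many independent coordinates, the cost of accurate swapping is set by the most informative branch. Nested swapping attains this exponent, so no choice of swapping criterion can lower it. Under soundness alone, a general formula for the exponent would have to evaluate the arithmetic Kakeya exponents.

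Our results concern observations drawn from the model and, except in Section 5.3, count particles rather than operations. They leave open the case of time slices that are not trees, and the correct dependence of the error term on $K$ and $T$.

## 8. Appendix: proofs

Write $z_t=(x_t,y_t)$, with $y_{T+1}$ trivial. For a fixed part $v$, put $D=D(v)$ and $u=x^{\bar v}_{1:T+1}$, which is trivial at the root. The letter $c$ ranges over the children of $v$. Let

$$H_t^v(z_t^D\mid x_{t-1}^D,u_t)=\prod_{w\in D}k_t^w.$$

No arc of the network leaves $D$, and all arcs entering $D$ come from $\bar v$. Given all the variables outside $D$, the process $z^D$ is therefore a Markov chain with kernels $H^v_t$.

Let $\pi_t^v$ be the law of $x^D_{1:t}$ given $u$ and $y^D_{1:t}$. It depends on $u$ only through $u_{1:t}$. For a law $\mu$ of $x_{1:t}^D$, let $\mu H^v$ denote the resulting density of $z^D_{t+1}$.

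The likelihood of $y_{t+1}$ cancels in $\iota_{v,t}$, so we may replace $x_{t+1}$ by $z_{t+1}$ in its definition. After this replacement, the proofs of Propositions 1 and 3 only use that $k_t^v$ is a probability density in $z_t^v$ given $(x_{t-1}^v,x_t^{\bar v})$.

**Proof of Proposition 1.** The first identity telescopes by definition.

For the second, split $z_{t+1}$ into its coordinates outside and inside $D$. Given $u_{1:t}$, the variables $z^D_{1:t}$ are independent of all variables outside $D$. The outside coordinates thus contribute the same factor to the numerator and the denominator of $e^{\iota_{v,t}}$. Given these coordinates, the inside factor of the denominator is $\pi_t^vH^v$. In the numerator we also condition on $x^v_{1:t}$, which makes the child subtrees independent with laws $\pi_t^c$. Hence

$$e^{\iota_{v,t}}=\frac{k_{t+1}^v(z_{t+1}^v\mid x_t^v,u_{t+1})\prod_c\pi_t^cH^c\big(z_{t+1}^{D(c)}\big)}{\pi_t^vH^v\big(z_{t+1}^D\big)}. \tag{6}$$

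The product of (6) over all $v$ telescopes to $p(z_{t+1}\mid x_t)/p(z_{t+1}\mid y_{1:t})$. □

**Proof of Proposition 2.** (a) For a trajectory $\xi$ of $\gamma$, call the triple $(\xi,y_{1:t},x')$ *heavy* if

$$p(x'\mid\xi,y_{1:t})>Ne^a\,p(x'\mid y_{1:t}),$$

where both sides refer to densities of $x_{t+1}$. For fixed $\xi$ and $y_{1:t}$, such points $x'$ have probability at most $e^{-a}/N$ under $p(\cdot\mid y_{1:t})$.

Let $E$ be the set of $(\omega,y_{1:t},x')$ for which some particle of $C_t$ gives a heavy triple. Given $y_{1:t}$, the state $x_{t+1}$ is independent of $\omega$. A union bound gives

$$\mathbb P\{(\omega,y_{1:t},x_{t+1})\in E\}\le e^{-a}.$$

Now draw $\hat x_{1:t}$ from $\nu_t$, and then $\hat x_{t+1}$ from the transition density. By (3), replacing $x_{t+1}$ by $\hat x_{t+1}$ increases this probability by at most $\varepsilon$. Some particle of $C_t$ agrees with $\hat x_{1:t}$ on $\gamma$. Therefore $(\hat x^\gamma_{1:t},y_{1:t},\hat x_{t+1})$ is heavy with probability at most $e^{-a}+\varepsilon$. By (2), its law is within $\varepsilon$ of that of the true triple.

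(b) Define heavy triples with $y_{t+1:T}$ in place of $x'$, and draw $\hat x_{1:T}$ from $\nu_T$. By repeated use of condition 2 of Definition 1, the trajectory $\hat x^\gamma_{1:t}$ belongs to a particle of $C_t$. The same union bound shows that $(\hat x^\gamma_{1:t},y_{1:t},y_{t+1:T})$ is heavy with probability at most $e^{-a}$. Apply (2) at frame $T$. □

**Proof of Proposition 3.** We will use the following inequality for two laws $R,R'$ of a pair $(A,B)$:

$$\mathbb E_R\|R(\cdot\mid A)-R'(\cdot\mid A)\|\le2\|R-R'\|. \tag{7}$$

Indeed, the left side is the distance from $R$ to the law with the $A$-marginal of $R$ and the kernel of $R'$. That law is within $\|R-R'\|$ of $R'$.

*Step 1: the marked update.* Suppose that a $v$-system carries a marked selection and that a value $z_t^D$ is given. The *marked update* appends $x_t^v$ to the trajectory of the marked block and applies the marked update to each system in that block, with input $x_t^v$. It inserts the resulting block at a uniform position among $m_{v,t}-1$ independent ordinary blocks. The new marked selection follows this block.

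Start from a system $S$ with a uniform marked selection, draw $z_t^D$ from $H_t^v$ at the endpoint of that selection, and apply the marked update. We claim that:

- $y_t^D$ has density $Z^v(S,u_t)$;
- given $y_t^D$, the new system has the law of the ordinary update;
- given $y_t^D$ and the new system, the new marked selection is uniform.

We argue by induction from the leaves. Condition on the old marked block $b$ and on $z_t^v=(x,y_t^v)$. The children then perform independent experiments of the same kind. By the induction hypothesis, $(b,x,y_t^D)$ has joint density

$$\frac1{m_{v,t-1}}\,k_t^v(x,y_t^v\mid\xi_b,u_t)\prod_cZ^c(S_{b,c},x).$$

Given these variables, the new child systems are independent ordinary updates with uniform selections. Comparison with (4) proves the first assertion. It also shows that, given $y_t^D$, the new marked block is an ordinary block with uniform selections of its systems. Inserting it at a uniform position among independent copies proves the other two assertions.

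*Step 2: two laws.* Generate the true states and observations. Under $\mathbb P$, let the $v$-systems $S_t$ evolve by ordinary updates with input $u_t$. Under $\mathbb Q$, let them evolve by marked updates along the true trajectory. Put

$$\nu_t^v=\nu(S_t),\qquad F_t=(u,y^D_{1:t},S_{1:t}),\qquad F_t^-=(F_{t-1},y_t^D).$$

By Step 1 and induction on $t$, under $\mathbb Q$ the marked selection is uniform given $F_t$, and $S_t$ is an ordinary update given $F_t^-$. Thus, given $F_t$, the variable $z_{t+1}^D$ has density $\nu_t^vH^v$ under $\mathbb Q$. Under $\mathbb P$, it has density $\pi_t^vH^v$.

Let $\Delta_t^v$ be the distance between the two laws of $(F_t,z_{t+1}^D)$, and let $\Delta^v=\max_{t\le T}\Delta_t^v$. We have $\Delta_0^v=0$. By (7), under either law,

$$\mathbb E\|\nu_t^vH^v-\pi_t^vH^v\|\le2\Delta^v. \tag{8}$$

*Step 3: errors add over time.* Let $\bar\varphi$ be the density of $z^D_{t+1}$ given $F_t^-$ under $\mathbb Q$, and put

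$$a_t=\mathbb E_{\mathbb Q}\|\nu_t^vH^v-\bar\varphi\|.$$

Apply the following Markov kernel to $(F_{t-1},z_t^D)$: perform an ordinary update, independently draw $z_{t+1}^D$ from $H_{t+1}^v(\cdot\mid x_t^D,u_{t+1})$, and discard $x_t^D$.

Starting from the $\mathbb P$-law, this produces the $\mathbb P$-law of $(F_t,z_{t+1}^D)$. Starting from the $\mathbb Q$-law, it gives $F_t$ its $\mathbb Q$-law and gives $z_{t+1}^D$ the conditional density $\bar\varphi$. The result is at distance $a_t$ from the $\mathbb Q$-law of $(F_t,z_{t+1}^D)$. Since Markov kernels do not increase total variation,

$$\Delta_t^v\le\Delta_{t-1}^v+a_t. \tag{9}$$

*Step 4: the error of one update.* Work under $\mathbb Q$, and put $m=m_{v,t}$ and $B=2e^{r_{v,t}}/\eta$. Let $\varphi_i$ be the density of $z_{t+1}^D$ predicted by block $i$ under uniform selections of its systems. Given $F_t^-$, these random densities are independent and identically distributed with mean $\bar\varphi$. Their average is $\nu_t^vH^v$.

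Split $\varphi_i$ according to whether $\varphi_i\le B\bar\varphi$. At each point, the truncated part has conditional second moment at most $B\bar\varphi^2$. Apply the Cauchy–Schwarz inequality to this part and the triangle inequality to the remainder. This gives

$$a_t\le\frac12\sqrt{B/m}+\mathbb E_{\mathbb Q}\int\varphi_1\mathbf 1\{\varphi_1>B\bar\varphi\}\le\frac\eta2+\mathbb Q\big\{\varphi_*(z_{t+1}^D)>B\bar\varphi(z_{t+1}^D)\big\}. \tag{10}$$

Here $\varphi_*$ is the density predicted by the marked block. The last step uses Step 1: this block has the law of an ordinary block, and $\varphi_*$ is the density of the true $z_{t+1}^D$ given this block and $F_t^-$.

The $c$-systems inside the successive marked blocks form exactly the marked process of part $c$. Put $\rho_c=\nu_t^cH^c/\pi_t^cH^c$. From now on, all densities are evaluated at the true $z_{t+1}$, where they are almost surely positive. By (6),

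$$\frac{\varphi_*}{\bar\varphi}=e^{\iota_{v,t}}\cdot\frac{\pi_t^vH^v}{\bar\varphi}\cdot\prod_c\rho_c.$$

The first factor exceeds $e^{r_{v,t}}$ with probability at most $\eta$, because the states and observations have their true law under $\mathbb Q$. The second has conditional mean at most $1$ given $F_t^-$, so it exceeds $1/\eta$ with probability at most $\eta$. For the third, use $1-\prod_c\rho_c^{-1}\le\sum_c(1-\rho_c^{-1})_+$ and (8):

$$\mathbb Q\Big\{\prod_c\rho_c>2\Big\}\le2\sum_c\mathbb E_{\mathbb Q}(1-\rho_c^{-1})_+=2\sum_c\mathbb E_{\mathbb Q}\|\nu_t^cH^c-\pi_t^cH^c\|\le4\sum_c\Delta^c.$$

Hence (10) yields $a_t\le3\eta+4\sum_c\Delta^c$.

*Step 5: conclusion.* By (9), $\Delta^v\le3T\eta+4T\sum_c\Delta^c$. Expanding this inequality over the tree gives

$$\Delta^{\rm root}\le3T\eta\,P\,(4T)^{K-1}=\varepsilon/4.$$

At the root, $\mathbb P$ is the law of the actual filter. Inequality (8) gives (3) with error $\varepsilon/2$. Under $\mathbb Q$, the true trajectory has conditional law $\nu_t$, so a fresh draw from $\nu_t$ has exactly the right joint law with $y_{1:t}$. Passing to $\mathbb P$ gives (2) with error $\varepsilon/4$. Finally, $m_{v,t}\le3e^{r_{v,t}}/\eta^3$. □

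**Proof of Proposition 4.** (a) We use the classical canonical form of a Gaussian information density [20]. Given the conditioning variable, invertible affine changes of the two arguments reduce them to independent standard Gaussian pairs with correlations $\tau_i\in[0,1)$, together with unpaired independent coordinates. The $\tau_i$ do not depend on the value of the conditioning variable. Diagonalising each pair gives

$$\iota=I+\frac12\sum_i\tau_i(U_i^2-V_i^2),\qquad I=-\frac12\sum_i\log(1-\tau_i^2),$$

with independent standard Gaussians $U_i,V_i$. For $|s|\le1$, Bernoulli's inequality yields

$$\mathbb E\,e^{s(\iota-I)}=\prod_i(1-s^2\tau_i^2)^{-1/2}\le e^{s^2I}.$$

Markov's inequality with $|s|=\min(1,\sqrt{\ell/I})$ then gives, for every $\ell>0$ and each sign,

$$\mathbb P\{\pm(\iota-I)>2\sqrt{I\ell}+\ell\}\le e^{-\ell}. \tag{11}$$

For the upper bound, take $\ell=\log(1/\eta)=\Lambda/K$ and $r_{v,t}=I_{v,t}+2\sqrt{I_{v,t}\ell}+\ell$. By the Cauchy–Schwarz inequality, every branch sum of the $r_{v,t}$ is at most $J+2\sqrt{J\Lambda}+\Lambda$. Also $K\log(3/\eta^3)\le4\Lambda$. Proposition 3 gives the result.

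For the lower bound, choose $(\gamma,t)$ attaining $J$. If $\log N<J-2\sqrt{2J}-4$, then (11) with $\ell=2$ shows that the information density of this branch exceeds $\log N+2$ with probability at least $1-e^{-2}$. This exceeds $1/2+e^{-2}$, contradicting Proposition 2(a).

(b) Each information density is a sum of $n$ independent, identically distributed, integrable terms. Fix $\delta>0$. By the law of large numbers, $r_{v,t}=n(I_{v,t}+\delta)$ is allowed in Proposition 3 for large $n$. The upper limit is thus at most $J+K\delta$. Proposition 2(a) with $a=\delta n$ excludes $\log N\le n(J-2\delta)$ for large $n$, because $2\varepsilon<1$. Let $\delta\to0$. □

**Proof of Proposition 5.** For the lower bound, define heavy triples through the densities of $(y_t,x_{t+1})$ given $y_{1:t-1}$. For a blind filter, $C_t$ is independent of $(y_t,x_{t+1})$ given $y_{1:t-1}$, so the union bound still holds. The two uses of (3) and (2) are unchanged.

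For the upper bound, apply the proof of Proposition 3 to the kernels (5), whose information densities are the $\iota^+_{v,t}$. Draw $\hat x_{1:t}$ from $\nu(S_t)$, and then $(\hat y_t,\hat x_{t+1})$ from the model. Step 5 shows that:

- the law of $(\hat x_{1:t},y_{1:t-1},\hat y_t)$ is within $\varepsilon/4$ of that of $(x_{1:t},y_{1:t})$;
- the law of $(\omega,y_{1:t-1},\hat y_t,\hat x_{t+1})$ is within $\varepsilon/2$ of that of $(\omega,y_{1:t},x_{t+1})$.

Given $(\omega,y_{1:t-1},\hat y_t)$, the law of $\hat x_{1:t}$ is $\nu(S_t)$ reweighted by the likelihood of $\hat y_t$. The second statement and (7) therefore give (3) with error $\varepsilon$. The two statements together give (2) with error $3\varepsilon/4$. The proof of Proposition 4 now applies unchanged. □

**Proof of Proposition 6.** Write $\kappa=\kappa_d(G)$. The variables $\alpha,\beta,\theta_1,\dots,\theta_d,w_1,\dots,w_d$ are independent and uniform, and they determine the trajectory.

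*Lower bound.* Let $E_j$ be the set of pairs (state of joint $j$, state of finger $j$) at frame $j$ among the particles of $C_j$. Put

$$A_j=\{\theta_j-h:(h,w_j)\in E_j\}.$$

Since $|E_j|\le N$ and $w_j$ is independent of $E_j$, we have $\mathbb E|A_j|\le N/M$. Let

$$\Gamma=\{b\in G:\ \text{there is }a\in G\text{ with }a+jb\in A_j\text{ for all }j\le d\}.$$

This set is independent of $\beta$.

By soundness, with probability at least $1-\varepsilon$, a draw from $\nu_T$ is a possible trajectory compatible with all the observations. Let $\hat\alpha$ be its value of $\alpha$. By condition 2 of Definition 1, $(\theta_j-\hat\alpha-j\beta,w_j)\in E_j$ for every $j$, so $\beta\in\Gamma$. Consequently $\mathbb E|\Gamma|\ge(1-\varepsilon)M$.

Markov's inequality gives $\mathbb P\{|\Gamma|<M/2\}\le1/2$ and $\mathbb P\{\sum_j|A_j|>4dN/M\}\le1/4$. Fix an outcome outside both events.

We complete the set of differences by random translations, as in [19]. Let $R=\lfloor\log_2M\rfloor+1$. A given element is missed by $R$ independent uniform translates of $\Gamma$ with probability at most $2^{-R}<1/M$. Hence some translates $\Gamma+g_1,\dots,\Gamma+g_R$ cover $G$. The set $\bigcup_{i,j}(A_j+jg_i)$ then contains a progression of every difference. It follows that $\kappa\le4dRN/M$.

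*Upper bound.* Choose a set $A$ of size $\kappa$ and a function $a:G\to G$ with $a(b)+jb\in A$ for all $b$ and all $1\le j\le d$. Let $\omega$ be uniform in $G$.

For $t\le d$, let $W_t$ consist of the $M^2$ trajectories up to frame $t$ that have the observed $\theta_{1:t}$ and $w_{1:t-1}$, arbitrary $\beta$ and $w_t$, and $\alpha=\omega+a(\beta)$. Let $W_T$ contain the single trajectory that satisfies this relation and matches all the observations. Truncation maps $W_{t+1}$ into $W_t$.

For $t\le d$, the ancestors of joint $t$ have not moved yet. Within $W_t$, the branch ending at finger $t$ is therefore determined by $w_t$ and by

$$h_t=\theta_t-\omega-(a(\beta)+t\beta).$$

It takes at most $M\kappa$ values. Every other branch is determined by $\beta$.

Form $C_t\subseteq W_t$ by taking one trajectory for each value of the first branch and one for each $\beta$, and put $C_T=W_T$. Then $|C_t|\le M(\kappa+1)$ and $W_t\subseteq\langle C_t\rangle$. Let $\nu_t$ be uniform on $W_t$. This defines a swapping filter. Because $\omega$ is uniform, the unobserved parameters of a draw from $\nu_t$ are jointly uniform and independent of the observations. The filter is thus $0$-sound.

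*Without swapping.* The choice $C_t=W_t$ uses $M^2$ particles. Conversely, soundness at frame $T$ forces $C_d$ to contain a particle with the correct $(\beta,w_d)$ with probability at least $1-\varepsilon$. This pair is uniform on $G^2$ and independent of $C_d$, so $N\ge(1-\varepsilon)M^2$. □

**Proof of Corollary 1.** For $d=p$, the progressions with nonzero difference are the lines of $\mathbb F_p^n$, so $\kappa\ge(p/(2-1/p))^n$ by [18]. For the converse, use the standard quadratic construction $a(b)=(b_1^2,\dots,b_n^2)$; see for instance [19, Section 5]. For each $j$, the coordinate $b_i^2+jb_i$ takes $(p+1)/2$ values. Hence $\kappa\le p((p+1)/2)^n$, and Proposition 6 gives (a).

For fixed $d$ and $G=\mathbb F_p$, Proposition 6 gives $s_d=1-\liminf_p\log_p\kappa_d(\mathbb F_p)$. Statement (b) follows from the equivalence in [19]. □

## References

[1] S. Dubuisson, C. Gonzales, X. S. Nguyen. Sub-sample swapping for sequential Monte Carlo approximation of high-dimensional densities in the context of complex object tracking. *Int. J. Approx. Reasoning* 54 (2013), 934–953.

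[2] S. Dubuisson, C. Gonzales, X. S. Nguyen. DBN-based combinatorial resampling for articulated object tracking. *UAI* (2012), 237–246.

[3] T. Bengtsson, P. Bickel, B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034 (2008).

[4] C. Snyder, T. Bengtsson, M. Morzfeld. Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review* 143 (2015).

[5] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018), 1099–1135.

[6] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887 (2026).

[7] V. Gogate, R. Dechter. AND/OR importance sampling. *UAI* (2008).

[8] J. Kuntz, F. R. Crucinio, A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing* 32 (2022).

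[9] T. Chen, T. B. Schön, H. Ohlsson, L. Ljung. Decentralized particle filter with arbitrary state decomposition. *IEEE Trans. Signal Process.* 59 (2011).

[10] A. M. Johansen, N. Whiteley, A. Doucet. Exact approximation of Rao-Blackwellised particle filters. *IFAC Symposium on System Identification* (2012).

[11] C. A. Naesseth, F. Lindsten, T. B. Schön. Nested sequential Monte Carlo methods. *ICML* (2015).

[12] P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25 (2015).

[13] F. R. Crucinio, A. M. Johansen. A divide and conquer sequential Monte Carlo approach to high dimensional filtering. arXiv:2211.14201 (2022).

[14] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21 (1975).

[15] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39 (1993).

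[16] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59 (2013).

[17] C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Roy. Statist. Soc. B* 72 (2010).

[18] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. arXiv:0901.2529 (2009).

[19] B. Green, I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. arXiv:1712.02108 (2017).

[20] M. S. Pinsker. *Information and Information Stability of Random Variables and Processes.* Holden-Day (1964).
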